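# Blind deconvolution of stationary variance-dependent sources: exact conditions for square mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyvärinen and Hurri showed that an instantaneous mixture of variance-dependent sources can be separated without modelling the dependencies, provided that a lagged covariance matrix of the squared sources has full rank. We treat square, noise-free convolutive mixtures of stationary sources of this kind, with filters of any length and phase. Suppose that fourth moments are finite and that the covariances of the squared sources are square-summable over lags. We give a contrast whose global maxima all recover the sources, up to order, sign and delay, if and only if three explicit degeneracies are absent. The deficit in the contrast bounds the residual interference, with a coefficient that is optimal up to an absolute constant. We also characterize identifiability from the whole distribution, for totally ergodic variances and under either a symmetry assumption or a moment-determinacy assumption.

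*Key words:* blind deconvolution, blind source separation, dependent component analysis, higher-order cumulants, stochastic volatility

## 1 Introduction

In convolutive blind source separation, each sensor records a sum of filtered source signals. With $n$ sources $\mathbf s(t)$ and $n$ observations $\mathbf x(t)$, the model is

$$\mathbf x(t)=\sum_{\tau\in\mathbb Z}\mathbf A(\tau)\,\mathbf s(t-\tau).\tag{1}$$

The task is to find the filter and the sources from $\mathbf x$ alone. The mixture is called instantaneous if only $\mathbf A(0)$ is nonzero.

Hyvärinen and Hurri [9] studied instantaneous mixtures of sources that depend on each other through their variances. For whitened outputs $\hat s_i$ and a lag $\Delta\neq0$, they considered

$$J_\Delta=\sum_{i,j}\operatorname{cov}\big(\hat s_i^2(t),\hat s_j^2(t-\Delta)\big)^2 .\tag{2}$$

They proved that its global maxima separate the sources if the matrix $\mathbf K(\Delta)=[\operatorname{cov}(s_i^2(t),s_j^2(t-\Delta))]$ has full rank. Later work gave estimating functions for the model [10] and weaker conditions for identification through changing variances [11,13]. The zero pattern of a cumulant tensor has also been shown to suffice under genericity conditions [12,15]. All these results identify a constant mixing matrix.

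The classical results on identifying a filter assume sources that are i.i.d. in time [3,4,6,17]. Velasco [19] needs serial independence only up to the order of the cumulants used. At order four this excludes correlated variances, and his third-order condition fails for symmetric sources. Mutually independent sources with temporal structure can be separated, but in general only up to a scalar filter each [2]. For quasistationary white sources, that ambiguity is removed in [14] by requiring a finite filter with coprime columns.

Here we allow variance dependencies both between sources and over time, and we impose no length, causality, phase or coprimeness condition on the filter. For stationary sources with square-summable fourth-order cumulants, we find exactly when a natural extension of (2) is a contrast, and how stable it is. To our knowledge, no necessary and sufficient condition was previously known for this convolutive model.

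Section 2 defines the model, and Section 3 gives the contrast and the main theorem. Section 4 characterizes identifiability from the whole distribution, under ergodicity and either symmetry or moment determinacy. Section 5 contains examples and Section 6 a discussion. The two theorems are proved in the appendices.

## 2 Convolutive model with variance dependencies

### 2.1 Motivation

Signals with a shared, fluctuating activity level often reach the sensors with delays and echoes. Economic time series pose the same problem, since shocks with common volatility may enter through a noninvertible moving average.

The argument of [9] does not cover this case. It relies on outputs at different times containing different source samples, which is false after filtering. One could instead regard every sample $s_i(t)$ as a separate source. But the explicit fourth-order conditions of [12,15] require certain cumulant statistics to differ between all sources, and stationarity makes them equal for $s_i(t)$ and $s_i(t+1)$. We therefore need to understand the degenerate cases completely.

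### 2.2 Definition of model

As in [9], the sources are

$$s_i(t)=v_i(t)\,y_i(t),\qquad E\,s_i^2(t)=1 .\tag{3}$$

The $y_i(t)$ have zero mean, are independent over both $i$ and $t$, and are identically distributed in $t$. The nonnegative process $\mathbf v(t)$ is strictly stationary and independent of $\mathbf y$. Thus $\mathbf s$ is spatially and temporally white. The matrices $\mathbf A(\tau)$ are real and square-summable, and the frequency response $\hat{\mathbf A}(\omega)$ is invertible almost everywhere.

A real filter is *paraunitary* if its frequency response is unitary almost everywhere. We whiten $\mathbf x$ with the filter $(\hat{\mathbf A}\hat{\mathbf A}^*)^{-1/2}$, which is determined by the spectrum of $\mathbf x$, and then apply a paraunitary filter $\mathbf W$. The output is $\hat{\mathbf s}=\mathbf Q\mathbf s$. As $\mathbf W$ varies, $\mathbf Q$ ranges over all paraunitary filters.

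We call a pair $a=(i,t)$ a *sample*, and write $s_a=s_i(t)$ and $a+\tau=(i,t+\tau)$. Then $\hat s_a=\langle q_a,\mathbf s\rangle$, where the $q_a$ form an orthonormal basis of the space $\ell^2$ over all samples, and $q_{a+\tau}$ is a time shift of $q_a$. The residual interference is

$$\operatorname{ISI}(\mathbf Q)=\sum_{i=1}^n\Big(1-\max_b q_{(i,0)}(b)^2\Big).\tag{4}$$

It vanishes exactly when the outputs are the sources up to order, signs and delays. We then call $\mathbf W$ and $\mathbf Q$ *separating*.

## 3 A contrast function for the convolutive model

Assume finite fourth moments. Write $\kappa_a=E s_a^4-3$, and $K_{ab}=\operatorname{cov}(s_a^2,s_b^2)$ for $a\ne b$. Our contrast is

$$J(\mathbf W)=\sum_i\operatorname{kurt}(\hat s_i)^2+3\sum_i\sum_{(j,\tau)\ne(i,0)}\operatorname{cov}\big(\hat s_i^2(t),\hat s_j^2(t-\tau)\big)^2 .\tag{5}$$

Let $J^*$ be its value at $\hat{\mathbf s}=\mathbf s$. Three degeneracies are relevant.

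- A source is **featureless** if its samples $a$ satisfy $\kappa_a=0$ and $K_{ab}=0$ for all $b\neq a$.
- Samples $a,a'$ of different sources are **twins** if $\kappa_a=\kappa_{a'}$ and $K_{ab}=K_{a'b}$ for all $b\notin\{a,a'\}$.
- A set $S$ of four samples from four different sources is a **quartet** if two conditions hold. For each $b\notin S$, the value $K_{ab}$ is the same for all $a\in S$. In addition, the eight numbers $\kappa_a$ and $\sum_{b\in S\setminus\{a\}}K_{ab}$, $a\in S$, are equal.

To measure the distance from degeneracy, put

$$h(S)=\max_{a,a'\in S}\Big(\sum_{b\notin S}(K_{ab}-K_{a'b})^2\Big)^{1/2}.$$

Define $\delta(S)=h(S)+g(S)$ for the following three kinds of sets.

| $S$ | $g(S)$ |
|---|---|
| two samples $a,a'$ of one source | $\lvert\kappa_a-3K_{aa'}\rvert$ |
| two samples $a,a'$ of different sources | $\lvert\kappa_a-\kappa_{a'}\rvert$ |
| four samples of four different sources | largest minus smallest of the eight numbers above |

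The *margin* is $\gamma=\inf_S\delta(S)$. The following theorem is proved in Appendix A.

**Theorem 1.** *Consider the model of Section 2.2. Assume finite fourth moments and $\sum_{b\ne a}K_{ab}^2<\infty$ for every $a$. There are absolute constants $c_1,c_2>0$ for which the following holds.*

*(a) Every paraunitary $\mathbf W$ satisfies*

$$J^*-J(\mathbf W)\ \ge\ c_1\gamma^2\,\operatorname{ISI}(\mathbf Q).\tag{6}$$

*(b) The infimum of $(J^*-J(\mathbf W))/\operatorname{ISI}(\mathbf Q)$ over nonseparating paraunitary $\mathbf W$ is at most $c_2\gamma^2$.*

*(c) The following are equivalent: the global maxima of $J$ are exactly the separating filters; $\gamma>0$; there is no featureless source, no pair of twins and no quartet.*

The constants do not depend on the number of sources, their distribution, or the filters. The fact that $J\le J^*$ comes from the orthogonal invariance of the norm of a cumulant tensor, an idea we take from Comon [5,6]. The zero pattern involved is the reflectional invariance of [12]. The new parts are the complete analysis of equality and the matching bounds (a) and (b).

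The condition in (c) is mild. For $n=1$, it holds as soon as the kurtosis or a single lagged covariance of $s^2$ is nonzero. For general $n$, two members $a,a'$ of a twin pair or a quartet satisfy

$$K_{a,a+\tau}=K_{a',a+\tau}=K_{a,a'-\tau}=K_{a',a'-\tau}\qquad(\tau\ne0).$$

It therefore suffices that no source is featureless and that no two sources share both their kurtosis and the autocovariance function of their squares. No rank condition is involved, and all sources may have the same variance signal.

The rank condition can also be made exact in the original setting of [9], with no summability assumption. This observation is elementary, and it resembles the distinctness conditions in [1,11].

**Proposition 1.** *For an instantaneous mixture with finite fourth moments, the global maxima of $J_\Delta$ over orthogonal matrices are exactly the separating ones if and only if no two indices have both equal rows and equal columns in $\mathbf K=\mathbf K(\Delta)$.*

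*Proof.* Let $P_{ij}=Q_{ij}^2$. By [9, Eq. (A.6)], $J_\Delta=\|\mathbf P\mathbf K\mathbf P^T\|_F^2$. Since $\mathbf P$ is doubly stochastic,

$$J_\Delta\le\|\mathbf P\mathbf K\|_F^2=\|\mathbf K\|_F^2-\tfrac12\sum_{i,j,j'}P_{ij}P_{ij'}\|\mathbf K_{j\cdot}-\mathbf K_{j'\cdot}\|^2 .$$

The same bound holds with columns in place of rows. So a maximizer can mix only sources whose rows and columns both agree. Conversely, a rotation of two such sources leaves $\mathbf P\mathbf K\mathbf P^T=\mathbf K$. ∎

## 4 Identifiability beyond fourth order

When the condition of Theorem 1 fails, or fourth moments are infinite, the distribution of $\mathbf x$ may still determine the filter. We consider two classes of sources of the form (3).

- **(S)** Every $y_i$ is symmetric. Only second moments are required.
- **(M)** All $v_i$ and $y_i$ have finite moments of all orders, and each $y_i$ is determined by its moments. Symmetry is not required.

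Suppose that another filter $\mathbf A'$, with $n$ sources from the same class, gives the same distribution of the process $\mathbf x$. We call the model *identifiable* in the class if this always forces $\mathbf A'^{-1}\mathbf A$ to be separating.

We assume that $\mathbf v$ is *totally ergodic*, meaning that the shift by $\tau$ steps is ergodic for every $\tau\ge1$. Every mixing process has this property.

**Theorem 2.** *Consider the model of Section 2.2, with $\mathbf v$ totally ergodic and sources in class (S) or in class (M). The model is identifiable in that class if and only if neither of the following holds.*

*(i) Some source is Gaussian white noise, independent of all the other sources.*

*(ii) The distribution of the whole process $\mathbf s$ is preserved by a reflection $\mathbf s\mapsto\mathbf s-2\langle u,\mathbf s\rangle u$, where the support of the unit vector $u$ consists of two, three or four samples, all from different sources with symmetric $y_i$.*

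For $n=1$, condition (ii) cannot hold. Under these assumptions, a single source can therefore be deconvolved exactly when it is not Gaussian. This is an analogue, for dependent variances, of the uniqueness theorem for i.i.d. inputs [4].

The proof is in Appendix B. Its use of reflection groups follows a method from the isometric theory of Banach spaces; see [18].

## 5 Examples

These examples are exact calculations. No simulations are reported.

**Kurtosis alone can point the wrong way.** Let $n=1$ and $y=\pm1$. Let $v^2$ be a stationary Markov chain on $\{0,3\}$ with mean 1 and autocorrelation $\beta^{|\tau|}$, where $0<\beta<1$. Then $\kappa_a=0$ and $K_{a,a+\tau}=2\beta^{|\tau|}$. An output with squared coefficients $p_a$ has kurtosis $3\sum_{a\ne b}K_{ab}p_ap_b$. So the kurtosis criteria of [6,17] have their global *minimum* at the source. In contrast, $\delta(\{a,a+\tau\})\ge 2\beta(1-\beta^\tau)+6\beta^\tau$ for $\tau\geq1$, and Theorem 1 applies with $\gamma\ge2\beta$.

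**One lag is not enough.** Keep this $v$, and increase the kurtosis of $y$ at unit variance. The covariance in (2) equals $\kappa\sum_ap_ap_{a+\Delta}$ plus terms that do not change. For any fixed all-pass filter with $\sum_ap_ap_{a+\Delta}>0$, the value of $J_\Delta$ eventually exceeds its value at the source, although $\mathbf K(\Delta)$ has full rank.

**Full rank does not give convolutive identifiability.** Let $y_1,y_2$ be standard Gaussian and $v_2(t)=v_1(t-1)$. Suppose that the autocovariance of $v_1^2$ is nonzero at lag 1 and zero beyond it. Then $\mathbf K(1)$ is triangular and invertible. Nevertheless, $s_1(t)$ and $s_2(t+1)$ are twins, and rotating all these pairs preserves the distribution.

**Quartets cannot be omitted.** Let $n=4$ and $y_i=\pm1$, with $\mathbf v(t)$ i.i.d. in time. Start from independent $v_i^2\in\{0,3\}$ of mean 1, and put $d_i=v_i^2-1$. Multiply their joint probabilities by

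$$1+(d_1d_2+d_3d_4-d_1d_3-d_2d_4)/20 .$$

At equal times, $K_{12}=K_{34}=1/5$ and $K_{13}=K_{24}=-1/5$. All other $K_{ab}$ and all kurtoses vanish. This gives a quartet with no twins and no featureless source.

## 6 Discussion

The margin explains why slowly varying variances make deconvolution hard. For standard Gaussian $y_i$, two samples of one source have $g=\frac32E(v_i^2(t)-v_i^2(t+\tau))^2$, while $h$ measures how the covariances change with the lag. When both are small, Theorem 1(b) shows that the contrast is nearly flat along some all-pass filter.

Dropping independence also has a price. Two independent i.i.d. sources with equal nonzero kurtosis are twins, although a method that assumes independence can separate them. If they have the same symmetric distribution, Theorem 2 shows that no method valid for the whole class can do so.

Like the theorem of [9], our results concern population quantities and global maxima. We make no claim about local maxima or sample sizes. Theorem 2 also leaves open the case of asymmetric sources outside class (M).

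Within these limits, a square convolutive mixture can be inverted without a model of either the filter or the variance dependencies. Every exception is witnessed by at most four sources.

## A Proof of Theorem 1

### A.1 Reduction to one output

Let $T$ be the fourth-order cumulant form of the variables $\langle w,\mathbf s\rangle$, and let $e_a$ be the coordinate vectors. Call a quadruple of samples *paired* if each sample occurs in it an even number of times.

In an unpaired quadruple, some sample occurs exactly once. By (3), its moment and its cumulant then vanish. Hence $T_{abcd}=0$ for unpaired quadruples, and $T_{aabb}=K_{ab}$, where we set $K_{aa}=\kappa_a$. Also $E\langle w,\mathbf s\rangle^4\le3\|w\|^4\max_aEs_a^4$, so $T$ is a bounded form on $\ell^2$.

For a unit vector $u$, put $k=T(u,u,u,u)$ and $B_{bc}=T(u,u,e_b,e_c)$. Define

$$R_{abc}=T(u,e_a,e_b,e_c)-u_aB_{bc}-u_bB_{ac}-u_cB_{ab}+2k\,u_au_bu_c ,\qquad \Phi(u)=\sum_{a,b,c}R_{abc}^2 .$$

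For $w,w',w''\perp u$, the symmetric trilinear form $R$ satisfies

$$\begin{aligned}R(u,u,u)&=0,& R(u,u,w)&=-T(u,u,u,w),\\ R(u,w,w')&=0,& R(w,w',w'')&=T(u,w,w',w'').\end{aligned}\tag{A.1}$$

By Parseval's identity, the sum of the squared entries of a bounded multilinear form is the same in all orthonormal bases.

**Lemma 1.** *With $F=\sum_i\Phi(q_{(i,0)})$, we have $F\le J^*-J(\mathbf W)\le2F$.*

*Proof.* The arrays $T(e_a,\cdot,\cdot,\cdot)$ have disjoint supports for different $a$. Therefore

$$\|T(u,\cdot,\cdot,\cdot)\|^2=\sum_au_a^2\Big(\kappa_a^2+3\sum_{b\ne a}K_{ab}^2\Big).$$

Shift invariance and orthogonality give $\sum_{i,t}q_{(i,0)}(j,t)^2=1$ for every $j$. Thus $\sum_i\|T(q_{(i,0)},\cdot,\cdot,\cdot)\|^2=J^*$.

Now expand this sum in the basis $(q_a)$. It becomes a sum of squared output cumulants over ordered quadruples modulo time shifts. The paired quadruples contribute $J(\mathbf W)$, so the unpaired ones contribute $J^*-J(\mathbf W)$.

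By (A.1), $F$ is the contribution of the quadruples whose first entry has odd multiplicity. All of these are unpaired, which gives the lower bound. By symmetry, each of the other three positions gives the same sum $F$. Every unpaired quadruple has at least two such positions, so $4F\ge2(J^*-J(\mathbf W))$. ∎

### A.2 A sum of squares

Put $p_a=u_a^2$. For $a\ne b$, define

$$l_b=\frac{\kappa_b-k}{3},\qquad L_{ab}=K_{ab}-\frac k3,\qquad \zeta_b=p_bl_b+\sum_{c\ne b}p_cL_{cb},$$

$$\lambda_b=\zeta_b+2p_bl_b,\qquad \xi_{ab}=(1-4p_b)L_{ab}-\lambda_b .$$

**Lemma 2.** *We have $\sum_ap_a\zeta_a=0$ and $\Phi(u)\ge27\sum_ap_a\zeta_a^2$. Moreover,*

$$\Phi(u)=4\!\!\sum_{a,b,c\text{ distinct}}\!\!p_ap_bp_c(L_{ab}+L_{bc}+L_{ac})^2+3\sum_{a\ne b}p_a\xi_{ab}^2+9\sum_ap_a(l_a-\lambda_a)^2 .\tag{A.2}$$

*Proof.* The zero pattern of $T$ gives

$$B_{bc}=2K_{bc}u_bu_c\quad(b\ne c),\qquad B_{bb}=\sum_ap_aK_{ab}=\frac k3+\frac{2k}3p_b+\lambda_b .$$

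Substituting, we find for distinct $a,b,c$ that

$$R_{abc}=-2u_au_bu_c(L_{ab}+L_{bc}+L_{ac}),\qquad R_{abb}=u_a\xi_{ab},\qquad R_{aaa}=3u_a(l_a-\lambda_a).$$

This proves (A.2). Next, $T(u,u,u,e_b)=u_b(k+3\zeta_b)$. Hence $(3u_b\zeta_b)_b$ is the component of $T(u,u,u,\cdot)$ orthogonal to $u$. Orthogonality gives the first claim, and (A.1) gives the second. ∎

### A.3 Proof of (a)

By Lemma 1, it is enough to prove the following.

**Lemma 3.** *If the unit vector $u$ is orthogonal to all its nonzero time shifts, then $\Phi(u)\ge c_1\gamma^2(1-\max_ap_a)$.*

*Proof.* We may assume $\gamma>0$. Let $\eta=1/400$ and $\varepsilon=c_0\gamma$. All constants in $O(\cdot)$ below are absolute and do not depend on $c_0$. We choose $c_0$ so small that each bound $\delta(S)=O(\varepsilon)$ obtained below contradicts the definition of $\gamma$. Take $c_1=\eta c_0^2$. If $\Phi(u)\ge\eta\varepsilon^2$ we are done, so suppose that $\Phi(u)<\eta\varepsilon^2$.

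Put

$$r_a^2=\sum_{b\ne a}\xi_{ab}^2+(l_a-\lambda_a)^2+\zeta_a^2 .$$

Lemma 2 gives $\sum_ap_ar_a^2\le\Phi(u)$. Call $a$ *good* if $r_a\le\varepsilon$. The other samples have total $p$-mass at most $\Phi(u)/\varepsilon^2<\eta$.

Call $a$ a *quarter* if $|p_a-\frac14|\le\eta$, a *half* if $|p_a-\frac12|\le\eta$, and *ordinary* otherwise. Let $H$ be the set of quarters and halves, with nominal masses $m_a\in\{\frac14,\frac12\}$. All members of $H$ are good. Also $|H|\le4$ and $\sum_Hm_a\le1$.

**Step 1: basic estimates.** We use the identity

$$(1-2p_a)l_a=(l_a-\lambda_a)+\zeta_a .\tag{A.3}$$

For ordinary $a$, it gives $l_a,\lambda_a=O(r_a)$. Since $\xi_{ba}=(1-4p_a)L_{ab}-\lambda_a$, we obtain

$$l_a=O(r_a),\qquad L_{ab}=O(r_a+r_b)\qquad(a\text{ ordinary},\ b\ne a).\tag{A.4}$$

For a quarter $b$, (A.3) gives $l_b,\lambda_b=O(\varepsilon)$. Thus $(1-4p_b)L_{ab}=O(\varepsilon)$ for good $a\ne b$, and

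$$l_b=O(\varepsilon),\qquad p_bL_{ab}=\tfrac14L_{ab}+O(\varepsilon)\qquad(b\text{ a quarter},\ a\text{ good}).\tag{A.5}$$

For a half $b$ and good $a\ne b$, we have $L_{ab}=l_b/(1-4p_b)+O(\varepsilon)$ and $(1-2p_b)l_b=O(\varepsilon)$. Hence

$$L_{ab}=-l_b+O(\varepsilon)\qquad(b\text{ a half},\ a\text{ good}).\tag{A.6}$$

Let $b$ be a quarter. By (A.4) and the Cauchy–Schwarz inequality, the ordinary samples contribute $O(\sum_ap_ar_a+\varepsilon)=O(\varepsilon)$ to $\zeta_b$. Since $\zeta_b$ and $l_b$ are $O(\varepsilon)$,

$$\sum_{a\in H\setminus\{b\}}p_aL_{ab}=O(\varepsilon)\qquad(b\text{ a quarter}).\tag{A.7}$$

Finally, $\xi_{ab}-\xi_{a'b}=(1-4p_b)(K_{ab}-K_{a'b})$. Therefore

$$\sum_{b\notin\{a,a'\},\ b\text{ not a quarter}}(K_{ab}-K_{a'b})^2=O(\varepsilon^2)\qquad(a,a'\text{ good}).\tag{A.8}$$

We also note that $\kappa_a-\kappa_{a'}=3(l_a-l_{a'})$ and $\kappa_a-3K_{aa'}=3(l_a-L_{aa'})$.

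**Step 2: $H$ is empty.** If two samples $a,a'$ were good, (A.4) and (A.8) would give $\delta(\{a,a'\})=O(\varepsilon)$. So only one sample is good, and its mass is at least $1-\Phi(u)/\varepsilon^2$. This proves the lemma when $H$ is empty. The remaining steps show that a nonempty $H$ is impossible.

**Step 3: $0<\sum_Hm_a\le\frac34$.** The ordinary samples have mass at least $\frac14-3\eta>\eta$, so one of them, say $o$, is good. By (A.4), $l_o$ and all $L_{ob}$ with $b\in H$ are $O(\varepsilon)$.

If $b$ is a half, (A.6) now gives $l_b=O(\varepsilon)$, and then $L_{ab}=O(\varepsilon)$ for all other $a\in H$. By (A.5) and (A.7), the off-diagonal row sums of $L$ restricted to the quarters are $O(\varepsilon)$. There are at most three quarters, so these row sums determine the entries linearly.

Thus $l$ and $L$ are $O(\varepsilon)$ throughout $H\cup\{o\}$. With (A.8), this gives $\delta(\{o,b\})=O(\varepsilon)$ for any $b\in H$, a contradiction.

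**Step 4: $\sum_Hm_a=1$.** Let $\tilde u_a=\operatorname{sign}(u_a)\sqrt{m_a}$ on $H$, and $\tilde u_a=0$ elsewhere. Then $\|u-\tilde u\|^2\le4\eta+16\eta^2\le5\eta$. So the inner product of $\tilde u$ with any of its nonzero shifts has modulus at most $2\sqrt{5\eta}<\frac14$.

Suppose that $H$ contains two samples of one source, and let $\tau>0$ be the largest time difference of such a pair. Each source contributes at most one term to the inner product at lag $\tau$, and each term has modulus at least $\frac14$. Hence two sources must contribute. We conclude that either all members of $H$ come from different sources, or

$$H=\{a,\ a',\ a+\tau,\ a'+\tau\}\quad\text{with }a,a'\text{ from different sources}.\tag{A.9}$$

There are three cases.

- *Two halves $a,a'$.* Then (A.6) gives $l_a-l_{a'}=O(\varepsilon)$, and (A.8) gives $\delta(\{a,a'\})=O(\varepsilon)$.
- *One half and two quarters $a,a'$.* Then (A.5) and (A.8) give $\delta(\{a,a'\})=O(\varepsilon)$.
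- *Four quarters.* Then $h(H)=O(\varepsilon)$ by (A.8). By (A.5) and (A.7), every $\kappa_a$ and every $\sum_{b\in H\setminus\{a\}}K_{ab}$, $a\in H$, equals $k+O(\varepsilon)$. If the four sources differ, $\delta(H)=O(\varepsilon)$. In case (A.9), $H\cap(H-\tau)=\{a,a'\}$. By stationarity, $h(\{a,a'\})\le h(H)+h(H-\tau)=O(\varepsilon)$, so $\delta(\{a,a'\})=O(\varepsilon)$.

Each case is a contradiction. ∎

### A.4 Proof of (b)

*Samples of different sources.* Let $S$ be such a set, of size two or four. Delay the sources so that the samples of $S$ are simultaneous, and mix these sources by a normalized Hadamard matrix. Then $\operatorname{ISI}=|S|-1\ge1$. Unmixed outputs have $\Phi=0$, and mixed outputs have $p$ uniform on $S$. Write $\delta=\delta(S)$.

For $a\in S$ and $b\notin S$, we have $\xi_{ab}=\sum_{a'\in S}p_{a'}(K_{ab}-K_{a'b})$. These terms contribute at most $3h(S)^2$ to (A.2). It remains to bound the terms inside $S$.

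If $S=\{a,a'\}$, the identity $\sum p_b\zeta_b=0$ reads $l_a+l_{a'}+2L_{aa'}=0$. Since $l_a-l_{a'}=O(\delta)$, each of $l_a,l_{a'},\lambda_a,\lambda_{a'}$ equals $-L_{aa'}+O(\delta)$.

If $|S|=4$, then $k$ is a convex combination of the eight numbers that define $g(S)$. So on $S$, all $l_a$, all row sums of $L$, and all $\lambda_a$ are $O(\delta)$. The sum of $L$ over a triangle is half the total of the row sums, minus the row sum of the omitted sample. It is therefore $O(\delta)$ as well.

In both cases (A.2) gives $\Phi=O(\delta^2)$. By Lemma 1,

$$J^*-J(\mathbf W)=O(\delta(S)^2).\tag{A.10}$$

*Samples of one source.* Let $S=\{a,a+\tau\}$. Apply the all-pass filter $(1+\theta e^{i\omega\tau})/(1+\theta e^{-i\omega\tau})$ to this source, and let $\theta\to0$. In this part only, error constants may depend on $K$. We have $p_a=(1-\theta^2)^2$ and $p_{a\pm\tau}=\theta^2+O(\theta^4)$, and the remaining mass is $O(\theta^4)$.

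Since $\xi_{cb}=(1-4p_b)K_{cb}-B_{bb}+2kp_b$, the vector $\xi_{c\,\cdot}\in\ell^2$ is a bounded Lipschitz function of the probability vector $p\in\ell^1$, uniformly in $c$. The same is true of $l_c-\lambda_c$. When $p$ is the point mass at $a$, both vanish for $c=a$. For $c=a\pm\tau$, their values there are

$$l_c-\lambda_c=-L_{ac},\qquad \xi_{ca}=-3L_{ac},\qquad \xi_{cb}=K_{cb}-K_{ab}\quad(b\ne a,c),$$

where $3|L_{ac}|=g(S)$. The triple sum in (A.2) is $O(\theta^4)$. Hence

$$\Phi=2\theta^2\big(3h(S)^2+4g(S)^2\big)+O(\theta^4),\qquad \operatorname{ISI}=2\theta^2-\theta^4 .$$

By Lemma 1, the upper limit of $(J^*-J)/\operatorname{ISI}$ is at most $8\delta(S)^2$. Taking the infimum over all three kinds of sets proves (b).

### A.5 Proof of (c)

If $\gamma>0$, part (a) shows that the maxima are exactly the separating filters. Twins or a quartet give a nonseparating maximum by (A.10). So does a nontrivial all-pass filter on a featureless source, since its output has $T(u,\cdot,\cdot,\cdot)=0$. It remains to show that $\gamma=0$ forces one of the three degeneracies.

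Take sets $S_m$ with $\delta(S_m)\to0$. After passing to a subsequence, they are of the same kind and involve the same sources, and each time difference within $S_m$ is either constant or tends to infinity in modulus. Square-summability implies that $K_{ab}\to0$ as the time difference grows.

*All differences are constant.* Then $\delta(S)=0$ for a fixed $S$. If its sources differ, $S$ is a twin pair or a quartet. Otherwise $S=\{a,a+\tau\}$, and $K_{ab}=K_{a,b-\tau}$ whenever $b\notin S$. For any $b\ne a$, one of the rays $b+\tau\mathbb N$ and $b-\tau\mathbb N$ avoids $a$. The value of $K_{a\,\cdot}$ is constant along that ray, so $K_{ab}=0$. Then $\kappa_a=3K_{a,a+\tau}=0$, and the source is featureless.

*Some difference diverges.* Then $S_m$ splits into at least two rigid clusters that move apart. Let $a$ lie in one cluster, and let $b$ lie outside that cluster at a fixed offset from $a$. For large $m$, we have $b\notin S_m$. If $a'$ lies in another cluster, then $K_{a'b}\to0$ and $|K_{ab}-K_{a'b}|\le\delta(S_m)$. Hence $K_{ab}=0$, so no nonzero covariance leaves a cluster.

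Now use $g(S_m)\to0$. A pair from one source yields a featureless source, and a pair from different sources yields twins. For four samples, a cluster of size one yields a featureless source. Otherwise there are two clusters of size two, and each is a twin pair. ∎

## B Proof of Theorem 2

### B.1 The symmetry group

The function $\varphi(w)=Ee^{i\langle w,\mathbf s\rangle}$ is continuous on $\ell^2$. Let $G$ be the group of orthogonal operators that preserve $\varphi$. It contains the time shifts, and every orthogonal operator that is a pointwise limit of its elements.

Call a unit vector $u$ a *root* if the reflection $\rho_u=I-2uu^T$ lies in $G$. Elements of $G$ map roots to roots. If $y_i$ is symmetric, every $e_{(i,t)}$ is a root.

We use two published results.

- If the closure of a group generated by reflections in $O(d)$ is infinite and irreducible, it equals $O(d)$ [7].
- A finite irreducible reflection group of rank at least five has type $A$, $B$, $D$ or $E$. In these groups, squared inner products of unit roots lie in $\{0,\frac14,\frac12,1\}$ [8, Ch. 2].

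Call a set of roots *connected* if the graph joining its nonorthogonal members is connected. The reflections of a finite connected set act irreducibly on its span, because an invariant subspace either contains a given root or is orthogonal to it. This gives the following fact.

**(R)** *Let $X$ be a finite connected set of roots whose span has dimension at least five. If some squared inner product in $X$ lies outside $\{0,\frac14,\frac12,1\}$, then $G$ contains all orthogonal maps of $\operatorname{span}X$, extended by the identity.*

### B.2 Conditions (i) and (ii) prevent identifiability

It suffices to find a nonseparating paraunitary $\mathbf Q$ such that the distribution of $\mathbf Q\mathbf s$ is in the class. We can then take $\mathbf A'=\mathbf A\mathbf Q^{-1}$. Under (i), any nontrivial all-pass filter on the Gaussian source will do.

Under (ii), the time shifts of $u$ have disjoint supports. The product of their reflections is thus a paraunitary filter in $G$. It is nonseparating unless $\rho_u$ is a signed permutation.

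In that remaining case, $u=(\pm e_a\pm e_{a'})/\sqrt2$, and by a sign change both $(e_a\pm e_{a'})/\sqrt2$ are roots. Let $\mathbf Q$ replace each pair $s_{a+t},s_{a'+t}$ by its normalized sum and difference. The distribution of $\mathbf Q\mathbf s$ is invariant under individual sign changes of the new samples. It therefore has the form (3) within the class: use their absolute values as the new $v$, and fresh independent fair signs as the new $y$.

### B.3 A second representation gives a nontrivial root

Suppose that $(\mathbf A',\mathbf s')$ gives the same distribution of $\mathbf x$, and that $\mathbf Q=\mathbf A'^{-1}\mathbf A$ is not separating. Equality of spectra makes $\mathbf Q$ paraunitary, and $\mathbf Q\mathbf s$ has the distribution of $\mathbf s'$.

We claim that some row $u=q_b$ is a root, has at least two nonzero entries, and is supported on sources with symmetric $y_i$. In class (S) every row is a root, so the claim is immediate.

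In class (M), all moments of $\langle w,\mathbf s\rangle$ are finite and continuous in $w\in\ell^2$. Indeed, the Marcinkiewicz–Zygmund inequality conditional on $\mathbf v$, followed by Minkowski's inequality, gives $\|\langle w,\mathbf s\rangle\|_{L^r}\le C_r\|w\|$. The same holds for $\mathbf s'$.

Suppose that some $y_i$ or $y_i'$ has a nonzero odd moment, and let $r\ge3$ be the least such order. Every mixed moment of order $r$ contains a sample with odd multiplicity below $r$, and so it vanishes. With $\mu_a=Es_a^r$ and $\mu_b'=E(s_b')^r$, we get

$$\sum_a\mu_aw_a^r=\sum_b\mu_b'\langle q_b,w\rangle^r .$$

Some $\mu_a$ is nonzero, since otherwise $w=q_b$ would give $\mu_b'=0$ for all $b$ as well. Taking second derivatives at $w=e_a$ yields

$$\mu_a\,e_ae_a^T=\sum_b\mu_b'\,q_b(a)^{r-2}\,q_bq_b^T .$$

This rank-one operator is diagonal in the basis $(q_b)$, so $e_a=\pm q_b$ for some $b$. One output thus reproduces one source, and the other outputs do not involve that source.

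Delete this source and this output, and repeat. When the procedure stops, the remaining $y_i$ and $y_i'$ have no nonzero odd moments. They are symmetric by moment determinacy. Changing the sign of one remaining sample of $\mathbf s'$ preserves the distribution of the whole of $\mathbf s'$, so the remaining rows are roots. As $\mathbf Q$ is not separating, one of them has at least two nonzero entries. This proves the claim.

### B.4 The root gives (i) or (ii)

Let $S$ be the support of $u$. Being a row of $\mathbf Q$, the vector $u$ is orthogonal to its nonzero shifts.

*Case 1: $S$ contains at most one sample of each source.* If $|S|\le4$, this is (ii). Otherwise some $u_b^2$ lies strictly between $0$ and $\frac14$. Apply (R) to $\{u\}\cup\{e_b:b\in S\}$. Then $(e_a+e_{a'})/\sqrt2$ is a root for any two distinct $a,a'\in S$, and (ii) holds.

*Case 2: $S$ contains two samples of one source, and $u_b^2\in\{\frac14,\frac12\}$ for all $b\in S$.* The argument for (A.9), with $\tilde u=u$, shows that $S=\{a,a',a+\tau,a'+\tau\}$, where $a,a'$ come from different sources. All four entries of $u$ are $\pm\frac12$.

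Put $f_m=(e_{a+m\tau}+e_{a'+m\tau})/\sqrt2$. By shifts and sign changes, both $(f_m\pm f_{m+1})/\sqrt2$ are roots. The product of their reflections is $\rho_{f_m}\rho_{f_{m+1}}$. Multiplying these products gives $\rho_{f_0}\rho_{f_m}\in G$. As $m\to\infty$, this converges pointwise to $\rho_{f_0}$. Thus $f_0$ is a root, and (ii) holds.

*Case 3: $S$ contains $a$ and $a+\tau$ with $\tau\ge1$, and some $b\in S$ has $u_b^2\notin\{\frac14,\frac12\}$.* Consider the shifts of $u$ by multiples of $\tau$, together with the coordinate vectors in their supports. These roots form a connected set. Apply (R) to its large finite connected subsets. It follows that $G$ contains every orthogonal map of finitely many coordinates in $a+\tau\mathbb Z$.

We finish with the classical argument for spherical sequences, which goes back to Schoenberg [16]. Let $w$ have finite support, with $w_a=0$. Let $Z_N$ consist of $N$ successive samples of the progression $a+\tau\mathbb Z$, starting at a fixed point beyond $a$ and the support of $w$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^N$ and independent of $\mathbf s$. Invariance gives

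$$\varphi(w+\theta e_a)=E\big[e^{i\langle w,\mathbf s\rangle}e^{i\theta\langle\omega,Z_N\rangle}\big].$$

Given $\mathbf s$, the variable $\langle\omega,Z_N\rangle$ is distributed as $(\|Z_N\|/\sqrt N)\cdot\sqrt N\,\omega_1$. The first factor tends to 1 almost surely, because $\mathbf v$ is totally ergodic and $\mathbf y$ is an independent i.i.d. process. The second factor tends in distribution to a standard Gaussian. By dominated convergence,

$$\varphi(w+\theta e_a)=\varphi(w)\,e^{-\theta^2/2}.$$

So $s_a$ is Gaussian and independent of all other samples. By stationarity, the same holds for every sample of its source, which is (i). ∎
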